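\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathrm P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ind}[1]{\mathbb I(#1)}
\newcommand{\cE}{\mathcal E}

\title{\bf A Short Proof of Asymptotic Independence for Change Point Tests in High Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \cite{WLF}, the asymptotic independence of max-$L_2$ and max-$L_\infty$ CUSUM statistics for high-dimensional linear processes. One integration by parts, carried out on the original non-Gaussian data, yields the Gaussian limit of the quadratic statistic and its independence from the maximum together. This replaces blocking, a martingale central limit theorem, inclusion--exclusion and two Gaussian approximations. We also show that the original statement overlooks a deterministic centering error. Independence holds regardless of this error, whereas the stated limit law holds if and only if the error vanishes, as it does whenever $p=O(n)$.
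\end{abstract}

\section{Introduction}

A change in the mean of a high-dimensional time series may move many coordinates slightly or a few coordinates substantially. Different statistics detect the two patterns, and their $p$-values are easy to combine once the statistics are known to be asymptotically independent.

Let $X_1,\dots,X_n\in\mathbb R^p$ follow the model
\[
X_i=\mu_0+\delta\,\ind{i>\tau}+\epsilon_i
\]
with stationary centered noise. We work under $H_0:\delta=0$ and let both $n$ and $p$ diverge. Put $t_k=k/n$ and
\[
w_{ik}=n^{-1/2}\{\ind{i\le k}-t_k\},\qquad 1\le i\le n,\quad 0\le k\le n,
\]
with $w_{ik}=0$ for all other $i\in\mathbb Z$. Given estimators $\hat\sigma_j$ of the long-run standard deviations, the coordinatewise CUSUM statistics are
\begin{equation}\label{cusum}
C_{\gamma,j}(k)=\{t_k(1-t_k)\}^{-\gamma}\,\hat\sigma_j^{-1}\sum_i w_{ik}X_{ij},\qquad \gamma\in\{0,1/2\}.
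\end{equation}

For dense changes, \cite{HH} summed squared CUSUMs over $j$ and maximized over $k$, which gives a max-$L_2$-type statistic. For sparse changes, \cite{Jirak} and \cite{YC} maximized over both indices, and \cite{WF} derived Gumbel limits for these two max-$L_\infty$-type statistics. \cite{WLF}, hereafter WLF, adapted the max-$L_2$-type statistic to linear processes. Their main result, Theorem~5, states that it is asymptotically independent of either max-$L_\infty$-type statistic. More recently, \cite{WZLF} obtained related results for nonlinear series. They assume cumulant bounds up to order eight and dependence decaying at least at a stretched exponential rate, which excludes the polynomially decaying filters allowed by WLF.

The standard proof of such independence expands the maximum by inclusion--exclusion and separates each finite set of exceedances from the sum; see \cite{LX}, \cite{FJLL} and \cite{WF}. \cite{Shi} condensed this argument into a general principle, whose use requires an independent proxy for the sum and control of joint exceedances of every order. WLF follow this route for Gaussian data. They also need a big-block/small-block decomposition, a martingale central limit theorem, and two Lindeberg replacements to reach non-Gaussian data.

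We argue differently. Let $Q$ be the relevant centered quadratic form, and let $g$ be a smoothed indicator that the maximum stays below its threshold. We show that $\phi(\theta)=\E(e^{\iota\theta Q}g)$, where $\iota=\sqrt{-1}$, satisfies
\[
\phi'(\theta)=-\theta\,\var(Q)\,\phi(\theta)+o(1).
\]
Solving this equation gives normality and independence at once. The term that couples $Q$ to $g$ is controlled by a maximum of linear forms with standard deviation $O(p^{-1/2})$, so a union bound disposes of it.

The ingredients have a history. The differential equation is the form of the method of \cite{Stein} due to \cite{Tikh}. Carrying an extra variable through Stein's identity to obtain independence is an idea of \cite{Pim}, developed by \cite{Tudor}, in both cases for Gaussian functionals. Approximate integration by parts is familiar from random matrices and spin glasses \citep{KKP,CH}, and our $g$ is a function of the soft maximum used by \cite{CCK} and by WLF. This paper contributes the following.
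\begin{itemize}
\item[1.] One inequality for normality and independence: Lemma~\ref{key} is proved by a second-order Taylor expansion. It involves neither joint exceedance probabilities nor auxiliary Gaussian data.
\item[2.] A complete proof for the feasible statistic: no result of WLF is used. As WLF do, we quote the marginal Gumbel law from \cite{WF}. All other inputs are textbook facts.
\item[3.] The exact range of the limit law: the formula stated by WLF can fail under their hypotheses when $p\gg n$ (Remark~\ref{counter}). We find the joint limit throughout their range of $(n,p)$, and so prove their formula in every case in which it is true.
\end{itemize}

Section~\ref{sec2} treats the max-$L_2$-type statistic, Section~\ref{sec3} states the main theorem, and Section~\ref{sec4} concludes. The proofs are in the Appendix.

We write $\lesssim$ and $\asymp$ for one- and two-sided bounds with constants free of $(n,p)$. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$, and $\|\xi\|_{L^r}=(\E\|\xi\|^r)^{1/r}$ for a random variable or vector $\xi$.

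\section{The max-$L_2$-type test}\label{sec2}

We first recall the statistic of WLF. Let $M=\lceil\min(n,p)^{1/8}\rceil$ and $D_{i,h}=X_i-X_{i+M+h+1}$. For $0\le h,h'\le M$, the traces of the autocovariance matrices and of their products are estimated by
\[
\hat T_h=\frac1{2n}\sum_{i=1}^{n-M-2h-1}D_{i+h,h}^\top D_{i,h},\qquad
\hat T_{h,h'}=\frac1{4|I_{h'}|}\sum_{(i,l)\in I_{h'}}(D_{i,h}^\top D_{l,h'})(D_{i+h,h}^\top D_{l+h',h'}),
\]
where $I_{h'}$ consists of the pairs with $1\le i\le\lfloor n/2\rfloor-M-2h'-1$ and $i+\lfloor n/2\rfloor\le l\le n-M-2h'-1$. With $\kappa_k(h)=\sum_iw_{ik}w_{i+h,k}$, set
\begin{gather*}
W(k)=\frac1{\sqrt p}\Big\|\sum_iw_{ik}X_i\Big\|^2,\qquad
\hat\mu_{M,k}=\frac1{\sqrt p}\sum_{|h|\le M}\kappa_k(h)\hat T_{|h|},\\
S_{n,p}=\max_{0\le k\le n}\{W(k)-\hat\mu_{M,k}\},\qquad
\hat\omega^2=\frac2p\sum_{|h|,|h'|\le M}\hat T_{|h|,|h'|}.
\end{gather*}
The last sum will be positive with probability tending to one, so the definition of $\hat\omega$ on the opposite event is immaterial.

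\begin{assumption}\label{A1}
$\epsilon_i=\Sigma^{1/2}\sum_{\ell\ge0}b_\ell Z_{i-\ell}$. The entries $Z_{ij}$ are i.i.d.\ with mean $0$, variance $1$ and finite fourth moment. The filter satisfies $b_\ell=o(\ell^{-5})$ and $s=\sum_\ell b_\ell\ne0$.
\end{assumption}

\begin{assumption}\label{A2}
$\lambda_{\max}(\Sigma)\lesssim1$, and $2s^4\tr(\Sigma^2)/p\to\omega^2$ for some $\omega>0$.
\end{assumption}

The lag-$h$ autocovariance is $c_h\Sigma$, where $c_h=\sum_\ell b_\ell b_{\ell+|h|}=o(|h|^{-5})$ and $\sum_{h\in\mathbb Z}c_h=s^2$. Thus $s^2\Sigma$ is the long-run covariance and $\omega$ is the scale used by WLF. Let $V$ be the continuous centered Gaussian process on $[0,1]$ with $\E\{V(t)V(t')\}=t^2(1-t')^2$ for $t\le t'$.

\begin{theorem}\label{T1}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A2}, the process $W(\lfloor nt\rfloor)-\E W(\lfloor nt\rfloor)$ converges weakly to $\omega V(t)$ in $D[0,1]$.
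\end{theorem}

The estimator $\hat\mu_{M,k}$ does not account for autocovariances beyond lag $M$. Their effect is measured by the deterministic quantity
\begin{equation}\label{dn}
d_n=\frac{\tr(\Sigma)}{\sqrt p}\Big\{2\sum_{h>M}c_h+\frac12\sum_{|h|\le M}(c_{M+1}+c_{M+2|h|+1})\Big\}.
\end{equation}

\begin{theorem}\label{T2}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A2}, if $p=o(n^{7/4})$, then $\hat\omega\to\omega$ in probability and
\[
\max_{0\le k\le n}\big|\E W(k)-\hat\mu_{M,k}-d_nt_k(1-t_k)\big|=o_p(1).
\]
\end{theorem}

Accordingly, let $F_a$ be the distribution function of
\[
\zeta_a=\max_{0\le t\le1}\{V(t)+a\,t(1-t)\},\qquad a\in\mathbb R .
\]
The null distribution used by WLF is $F_V=F_0$.

\begin{remark}\label{small}
We always have $d_n=o(p^{1/2}M^{-4})$, so $d_n\to0$ if $p=O(n)$. If $b_\ell=O(\ell^{-8})$, as for every causal ARMA filter, then $d_n=O(p^{1/2}M^{-7})$, which tends to zero in the whole range $p=o(n^{7/4})$.
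\end{remark}

\section{Adaptive tests}\label{sec3}

There are two max-$L_\infty$-type statistics, each with its own threshold $z_n(y)$:
\begin{align*}
\text{(i)}\quad &M_{n,p}=\max_{1\le k<n}\max_{j\le p}|C_{0,j}(k)|,
&z_n(y)&=\sqrt{\{y+\log(2p)\}/2};\\
\text{(ii)}\quad &M^\dagger_{n,p}=\max_{\lambda_n\le k\le n-\lambda_n}\max_{j\le p}|C_{1/2,j}(k)|,
&z_n(y)&=\frac{y+2\chi_n+\frac12\log(\chi_n/\pi)}{\sqrt{2\chi_n}}.
\end{align*}
In (ii), $\lambda_n\asymp n^\lambda$ with $0<\lambda<1$, $h_n=(n/\lambda_n-1)^2$ and $\chi_n=\log(p\log h_n)$. In either case, let $\cE_n(y)$ be the event that the statistic is at most $z_n(y)$. Write $G(y)=\exp(-e^{-y})$, $\sigma_j^2=s^2\Sigma_{jj}$ and $\rho_{jj'}=\Sigma_{jj'}/(\Sigma_{jj}\Sigma_{j'j'})^{1/2}$. The next assumption collects the remaining conditions of WLF on the noise.

\begin{assumption}\label{A3}
(i) The $Z_{ij}$ are sub-Gaussian. (ii) $\min_j\sigma_j$ is bounded away from $0$, and $\max_{j\ne j'}|\rho_{jj'}|$ is bounded away from $1$. (iii) For some positive $\delta_p=o(1/\log p)$ and $\varkappa_p\to0$, only $o(p)$ indices $j$ have $\#\{j':|\rho_{jj'}|\ge\delta_p\}\ge p^{\varkappa_p}$.
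\end{assumption}

We quote the marginal law for the estimators
\[
\tilde\sigma_j^2=\sum_{|h|\le n^{1/4}}\frac1{n-|h|}\sum_{i=|h|+1}^n(X_{ij}-\bar X_j)(X_{i-|h|,j}-\bar X_j).
\]

\begin{theorem}[{\citealp[Theorem~1]{WF}}]\label{T3}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A3}, if $p\lesssim n^{7/4}$ and $\hat\sigma_j=\tilde\sigma_j$, then $\pr\{\cE_n(y)\}\to G(y)$ for every $y$, in both cases (i) and (ii).
\end{theorem}

This is a special case of their theorem. The general version assumes Assumption~\ref{A3}(ii)--(iii), coordinatewise $L^q$ physical dependence measures of order $i^{-\mathfrak a}$ with $q>4$ and $\mathfrak a>5/2$, a bandwidth of order $n^{\mathfrak b}$ with $0<\mathfrak b<1$, and $p\lesssim n^\nu$ with $\nu<\min\{q/2-2,(1-\mathfrak b)q/2-1\}$.\footnote{The arXiv version misprints $q$ as $p$ in the last condition.} Here the dependence measures are $O(|b_i|)$ for every $q$, so we may take $\mathfrak a=5$, $\mathfrak b=1/4$ and $q=16$.

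In the main theorem, any sufficiently accurate estimators may be used in \eqref{cusum}.

\begin{assumption}\label{A4}
$\max_j|\hat\sigma_j/\sigma_j-1|=o_p(1/\log p)$.
\end{assumption}

Lemma~\ref{lrv} verifies this for $\tilde\sigma_j$ and for the estimator of \cite{Chan}, which is the one WLF use. Some rate is necessary: the choice $\hat\sigma_j=\sigma_j\{1+(\log p)^{-1/2}\}$ would give $\pr\{\cE_n(y)\}\to1$.

\begin{theorem}\label{main}
Suppose that $H_0$ and Assumptions~\ref{A1}--\ref{A4} hold, $\log n=o(p^{1/4})$ and $p=o(n^{7/4})$. The following statements hold in both cases (i) and (ii).
\begin{itemize}
\item[(a)] The two statistics are asymptotically independent. For all $x\ne0$ and all $y$,
\[
\pr\{S_{n,p}\le\hat\omega x,\ \cE_n(y)\}=F_{d_n/\omega}(x)\,G(y)+o(1),
\]
while $\pr(S_{n,p}\le\hat\omega x)=F_{d_n/\omega}(x)+o(1)$ and $\pr\{\cE_n(y)\}\to G(y)$. If $d_n$ is bounded below, $x=0$ is also allowed.
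\item[(b)] The limit
\begin{equation}\label{printed}
\pr\{S_{n,p}\le\hat\omega x,\ \cE_n(y)\}\to F_V(x)\exp(-e^{-y})\qquad\text{for all }x,y\in\mathbb R
\end{equation}
holds if and only if $d_n\to0$.
\end{itemize}
\end{theorem}

Under \eqref{printed} the two $p$-values converge jointly to independent uniform variables. Their Cauchy combination \citep{LiuXie} therefore has a standard Cauchy limit, which calibrates the adaptive tests of WLF.

\begin{remark}\label{counter}
Theorem~5 of WLF asserts \eqref{printed}, with $x$ misprinted for $y$ in the last factor, without requiring $d_n\to0$. That requirement does not follow from their hypotheses. Take Gaussian innovations, $\Sigma=I_p$, $b_\ell=(1+\ell)^{-6}$ and $p=\lfloor n^{3/2}\rfloor$. All their hypotheses hold, but $c_h\ge(1+|h|)^{-6}$ gives $d_n\gtrsim p^{1/2}M^{-5}\asymp n^{1/8}$. By part (a), the probability in \eqref{printed} tends to $0$ for all $x$ and $y$. The discrepancy arises in their Lemmas~8.4 and~8.7, which discard terms of size $o(p^{1/2}M^{-4})$.
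\end{remark}

\section{Conclusion}\label{sec4}

We have derived the joint null law of the max-$L_2$-type and max-$L_\infty$-type statistics from a single integration by parts. The only distributional fact needed about the maximum is its marginal limit. The calculation of the centering also shows that the lag $M=\lceil\min(n,p)^{1/8}\rceil$ can be too short when $p\gg n$ and the filter decays slowly.

Two directions are not pursued here. One is the joint law under local alternatives, where anti-concentration of a shifted maximum would have to replace Theorem~\ref{T3}. The other is an analogue of Lemma~\ref{key} for nonlinear time series.

\section{Appendix}

\subsection{Notation}

Let $Z$ be the vector of all innovations $Z_{ij}$ and let $Y_i=\Sigma^{1/2}Z_i$, so that the $Y_i$ are i.i.d. Standard moment bounds for linear and quadratic forms in $Z$ are listed in Lemma~\ref{mom}. Since $\sum_iw_{ik}=0$, under $H_0$ we have the exact representation
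\[
\sum_iw_{ik}X_i=\sum_{i\in\mathbb Z}u_{ik}Y_i,\qquad u_{ik}=\sum_{\ell\ge0}b_\ell w_{i+\ell,k}.
\]
Write $w_k=(w_{ik})_i$ and $u_k=(u_{ik})_i$. For $k\le k'$ we have $w_k^\top w_{k'}=t_k(1-t_{k'})$, and hence $\|w_k-w_{k'}\|^2\le t_{k'}-t_k$. The sequence $w_k$ has range of length at most $n^{-1/2}$ and total variation at most $2n^{-1/2}$, so
\begin{equation}\label{shift}
0\le t_k(1-t_k)-\kappa_k(h)=\frac12\sum_i(w_{i+h,k}-w_{ik})^2\le\frac{|h|}n .
\end{equation}
As $\sum_\ell\sqrt\ell\,|b_\ell|<\infty$, the triangle inequality gives
\begin{equation}\label{u}
\|u_k\|\lesssim1,\quad \|u_k\|_\infty\lesssim n^{-1/2},\quad \|u_k-u_{k'}\|\lesssim|t_k-t_{k'}|^{1/2},\quad \|u_k-sw_k\|\lesssim n^{-1/2}.
\end{equation}

For a symmetric array $A=(a_{il})$ with zero diagonal and $\|A\|_F<\infty$, define
\[
Q(A)=p^{-1/2}\sum_{i,l}a_{il}Y_i^\top Y_l,\qquad\text{so that}\qquad \var\,Q(A)=2\|A\|_F^2\,\tr(\Sigma^2)/p.
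\]
Let $A_k$ be $u_ku_k^\top$ with its diagonal deleted. Let $Q_n(t)$ be the piecewise linear process on $[0,1]$ with $Q_n(t_k)=Q(A_k)$.

\subsection{Proof of Theorem~\ref{T1}}

We remove the diagonal terms, check tightness, and obtain the finite-dimensional limits from Lemma~\ref{key} below.

\medskip\noindent\textbf{Step 1.} Write $W(k)-\E W(k)=Q_n(t_k)+\Delta_k$, where
\[
\Delta_k=\sum_iu_{ik}^2\,p^{-1/2}\{\|Y_i\|^2-\tr(\Sigma)\}.
\]
The variables $p^{-1/2}\{\|Y_i\|^2-\tr(\Sigma)\}$ are independent and centered, with bounded variance. By \eqref{u}, $\|\Delta_k\|_{L^2}\lesssim n^{-1/2}$ and $\|\Delta_k-\Delta_{k-1}\|_{L^2}\lesssim n^{-1}$. Since $\Delta_0=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{diag}
\E\max_k\Delta_k^2\le\sum_{k=1}^n\E|\Delta_k^2-\Delta_{k-1}^2|\lesssim n^{-1/2}.
\end{equation}
It therefore suffices to prove that $Q_n$ converges weakly to $\omega V$ in $C[0,1]$.

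\medskip\noindent\textbf{Step 2.} By Lemma~\ref{mom}(i) and \eqref{u},
\[
\|Q(A_k)-Q(A_{k'})\|_{L^4}\lesssim\|A_k-A_{k'}\|_F\lesssim|t_k-t_{k'}|^{1/2}.
\]
Hence $\E|Q_n(t)-Q_n(t')|^4\lesssim|t-t'|^2$ for all $t,t'$. As $Q_n(0)=0$, Kolmogorov's criterion shows that $Q_n$ is tight.

\medskip\noindent\textbf{Step 3.} By \eqref{u}, uniformly in $k\le k'$,
\[
\cov\{Q(A_k),Q(A_{k'})\}=\frac{2\tr(\Sigma^2)}p\Big\{(u_k^\top u_{k'})^2-\sum_iu_{ik}^2u_{ik'}^2\Big\}=\omega^2t_k^2(1-t_{k'})^2+o(1).
\]
Any fixed linear combination of values of $Q_n$ equals $Q(A)$ for an array $A$ with
\begin{equation}\label{A}
\|A\|_F\lesssim1,\qquad \sup_i\Big(\sum_la_{il}^2\Big)^{1/2}\lesssim n^{-1/2},
\end{equation}
and its variance converges to that of the same combination of values of $\omega V$. Lemma~\ref{key} with $g\equiv1$ and $\beta=0$ gives $\E e^{\iota Q(A)}-e^{-\var Q(A)/2}\to0$. The finite-dimensional distributions thus converge. \qed

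\begin{lemma}\label{key}
Let Assumptions~\ref{A1}--\ref{A2} hold, and let $N,p\ge2$. Let $A$ be symmetric with zero diagonal, $\|A\|_F\lesssim1$, and all rows of Euclidean norm at most $\alpha$. Let $L\in\mathbb R^N$ have coordinates $L_r=\sum_iv_{ir}Y_{i,j(r)}$, where $v_r=(v_{ir})_i$ satisfies $\|v_r\|\lesssim1$, and put $\Lambda=\sum_i\max_rv_{ir}^2$. Let $g:\mathbb R^N\to[0,1]$ be a $C^2$ function whose derivatives, at every point, satisfy
\begin{equation}\label{g}
|\nabla g^\top x|\le\beta\|x\|_\infty,\qquad |x^\top\nabla^2g\,x'|\le\beta^2\|x\|_\infty\|x'\|_\infty\qquad(x,x'\in\mathbb R^N).
\end{equation}
If $\beta>0$, assume also that the $Z_{ij}$ are sub-Gaussian. Then
\begin{equation}\label{bound}
\big|\E\{e^{\iota Q(A)}g(L)\}-e^{-\var Q(A)/2}\,\E g(L)\big|\lesssim\alpha(1+\beta^2\Lambda\log p)+\frac{1+\beta\sqrt{\log N}}{\sqrt p}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $i$ ranges over a finite set, because truncation preserves the hypotheses and the truncated $Q(A)$ and $L$ converge in $L^2$. Write $Q=Q(A)$ and $\varsigma^2=\var\,Q$. For $0\le\theta\le1$, let
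\[
\Psi=e^{\iota\theta Q}g(L),\qquad \phi(\theta)=\E\Psi,\qquad H_i=p^{-1/2}\sum_la_{il}Y_l.
\]
Then $H_i$ does not involve $Y_i$, and $Q=\sum_iH_i^\top Y_i$. Consequently $\phi'(\theta)=\iota\sum_i\E(H_i^\top Y_i\,\Psi)$.

\medskip\noindent\emph{Integration by parts.} Fix $i$ and condition on all $Y_l$ with $l\ne i$. Then $\Psi=f(Y_i)$ for a function $f$, and $Q$ is affine in $Y_i$ with gradient $2H_i$. By \eqref{g}, at every point,
\[
|x^\top\nabla^2f\,x'|\le m_i(x)m_i(x'),\qquad\text{where}\quad m_i(x)=2|H_i^\top x|+\beta\max_r|v_{ir}|\,\|x\|_\infty .
\]
Let $Y_i'$ be an independent copy of $Y_i$. Both have mean $0$ and covariance $\Sigma$, so
\begin{align*}
\E\{H_i^\top Y_i\,f(Y_i)-H_i^\top\Sigma\nabla f(Y_i)\}
={}&\E\big[H_i^\top Y_i\,\{f(Y_i)-f(0)-\nabla f(0)^\top Y_i\}\big]\\
&-\E\big[H_i^\top Y_i'\,\{\nabla f(Y_i)-\nabla f(0)\}^\top Y_i'\big].
\end{align*}
By Taylor's theorem, the two integrands on the right are bounded in modulus by $|H_i^\top Y_i|\,m_i(Y_i)^2$ and $|H_i^\top Y_i'|\,m_i(Y_i)m_i(Y_i')$.

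Now remove the conditioning, and let $\alpha_i$ be the norm of the $i$th row of $A$. Lemma~\ref{mom} gives
\[
\|H_i^\top Y_i\|_{L^3}\lesssim\alpha_i,\qquad \|m_i(Y_i)\|_{L^3}^2\lesssim\alpha_i^2+\beta^2\max_rv_{ir}^2\,\log p.
\]
Apply H\"older's inequality and sum over $i$, using $\alpha_i\le\alpha$ and $\sum_i\alpha_i^2\lesssim1$. With $\nabla_i$ denoting the gradient in $Y_i$, we obtain
\begin{equation}\label{ibp}
\Big|\phi'(\theta)-\iota\,\E\sum_iH_i^\top\Sigma\nabla_i\Psi\Big|\lesssim\alpha(1+\beta^2\Lambda\log p).
\end{equation}

\noindent\emph{The main term.} Let $e_j$ be the $j$th unit vector of $\mathbb R^p$. The chain rule gives
\[
\sum_iH_i^\top\Sigma\nabla_i\Psi=\iota\theta\,\Gamma\,\Psi+e^{\iota\theta Q}\,\nabla g(L)^\top R,
\]
where
\[
\Gamma=2\sum_iH_i^\top\Sigma H_i=\frac2pZ^\top(A^2\otimes\Sigma^2)Z,\qquad
R_r=\sum_iv_{ir}H_i^\top\Sigma e_{j(r)}=\frac{(Av_r\otimes\Sigma^{3/2}e_{j(r)})^\top Z}{\sqrt p}.
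\]
The quadratic form $\Gamma$ has mean $\varsigma^2$, and its matrix has Frobenius norm $O(p^{-1/2})$. Each $R_r$ is a linear form whose coefficient vector has norm $O(p^{-1/2})$. Hence, by Lemma~\ref{mom} and \eqref{g},
\[
\E|\Gamma-\varsigma^2|\lesssim p^{-1/2},\qquad \E|\nabla g(L)^\top R|\le\beta\,\E\|R\|_\infty\lesssim\beta\sqrt{(\log N)/p}.
\]
Together with \eqref{ibp} and $|\Psi|\le1$, this bounds $|\phi'(\theta)+\theta\varsigma^2\phi(\theta)|$ by a constant times the right side of \eqref{bound}, uniformly in $\theta$. The lemma follows from
\[
\phi(1)-e^{-\varsigma^2/2}\phi(0)=\int_0^1e^{-(1-\theta^2)\varsigma^2/2}\{\phi'(\theta)+\theta\varsigma^2\phi(\theta)\}\,d\theta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

Put $\tilde c_h=c_h-(c_{M+1}+c_{M+2|h|+1})/2$. Expanding the product gives $\E(D_{i+h,h}D_{i,h}^\top)=2\tilde c_h\Sigma$. We have $\sum_{|h|\le M}|\tilde c_h|\lesssim1$, and the expression in braces in \eqref{dn} equals $s^2-\sum_{|h|\le M}\tilde c_h$, which tends to zero.

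\medskip\noindent\textbf{Step 1.} We treat the centering. Since $\E\hat T_h=\{1+O(M/n)\}\tilde c_h\tr(\Sigma)$, inequality \eqref{shift} gives, uniformly in $k$,
\begin{align*}
\E W(k)&=\frac{\tr(\Sigma)}{\sqrt p}\sum_{h\in\mathbb Z}\kappa_k(h)c_h=\frac{\tr(\Sigma)}{\sqrt p}\{t_k(1-t_k)s^2+O(1/n)\},\\
\E\hat\mu_{M,k}&=\frac{\tr(\Sigma)}{\sqrt p}\Big\{t_k(1-t_k)\sum_{|h|\le M}\tilde c_h+O(M/n)\Big\}.
\end{align*}
The difference is $d_nt_k(1-t_k)+O(\sqrt p\,M/n)$, and $\sqrt p\,M/n\to0$ because $p=o(n^{7/4})$.

Next, $2n\hat T_h=(P_1Z)^\top P_2Z$, where $P_1Z$ and $P_2Z$ stack the vectors $D_{i+h,h}$ and $D_{i,h}$. These matrices have at most $np$ rows and operator norm at most $2\lambda_{\max}(\Sigma)^{1/2}\sum_\ell|b_\ell|$. So $\|P_1^\top P_2\|_F^2\lesssim np$, and Lemma~\ref{mom}(i) gives $\var(\hat T_h)\lesssim p/n$. As $|\kappa_k(h)|\le1$,
\[
\E\max_k|\hat\mu_{M,k}-\E\hat\mu_{M,k}|\le p^{-1/2}\sum_{|h|\le M}\E|\hat T_{|h|}-\E\hat T_{|h|}|\lesssim M/\sqrt n\to0.
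\]

\noindent\textbf{Step 2.} We treat the scale. Let $m=\lceil n^{4/9}\rceil$, so that $(\sum_{\ell>m}b_\ell^2)^{1/2}\lesssim n^{-2}$. Applying Lemma~\ref{mom}(i) to each coordinate gives $\|\sum_ia_iY_i\|_{L^4}\lesssim\sqrt p\,\|a\|$ for every sequence $a$. Thus $\|D_{i,h}\|_{L^4}\lesssim\sqrt p$, and deleting the $b_\ell$ with $\ell>m$ changes $D_{i,h}$ by $O(\sqrt p\,n^{-2})$ in $L^4$. By H\"older's inequality, the deletion changes $\hat\omega^2$ by $O(M^2p/n^2)=o(1)$ in $L^1$. It changes each $\tilde c_h$ by $O(n^{-2})$. We may therefore compute with the truncated filter.

The $(i,l)$ summand of $\hat T_{h,h'}$ now involves only the $Y$'s with indices in $[i-m,i+3M+1]$ or $[l-m,l+3M+1]$. These two intervals are disjoint for large $n$, so the summand has mean $\{4\tilde c_h\tilde c_{h'}+O(n^{-2})\}\tr(\Sigma^2)$. Hence
\[
\E\hat\omega^2=\frac{2\tr(\Sigma^2)}p\Big(\sum_{|h|\le M}\tilde c_h\Big)^2+o(1)\to\omega^2.
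\]
By the same disjointness, each of the two inner products in a summand is a quadratic form in $Z$ with zero diagonal and Frobenius norm $O(\sqrt p)$. The summand thus has second moment $O(p^2)$, by Lemma~\ref{mom}(i). There are $|I_{h'}|\asymp n^2$ summands, and each is independent of all but $O(mn)$ others. So $\var(\hat T_{h,h'})\lesssim p^2m/n$, and the standard deviation of $\hat\omega^2$ is $O(M^2\sqrt{m/n})=O(n^{-1/36})$. \qed

\subsection{Proof of Theorem~\ref{main}}

We show that the limit of $Q_n$ is unchanged by conditioning on $\cE_n(y)$. Cases (i) and (ii) are handled together.

\medskip\noindent\textbf{Step 1.} We pass to the true variances. In both cases, for fixed $y<y'$,
\[
z_n(y)\asymp(\log p)^{1/2},\qquad z_n(y')-z_n(y)\asymp(\log p)^{-1/2};
\]
in case (ii) this uses $\chi_n\asymp\log p$. Suppose that $U_n\ge0$ satisfies $\pr\{U_n\le z_n(y)\}\to G(y)$ for all $y$. Then $U_n=O_p(\sqrt{\log p})$, and continuity of $G$ gives
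\begin{equation}\label{anti}
\pr\{|U_n-z_n(y)|\le\eta_n\}\to0\qquad\text{whenever }\eta_n=o_p\{(\log p)^{-1/2}\}.
\end{equation}
Multiplying $U_n$ by $1+o_p(1/\log p)$ therefore alters the event $\{U_n\le z_n(y)\}$ only with vanishing probability.

Let $M^\circ$ be the max-$L_\infty$-type statistic computed with the true $\sigma_j$. Starting from Theorem~\ref{T3}, apply the last observation twice: to replace $\tilde\sigma_j$ by $\sigma_j$ (Lemma~\ref{lrv}), and then $\sigma_j$ by $\hat\sigma_j$ (Assumption~\ref{A4}). It follows that $\pr\{\cE_n(y)\}\to G(y)$, that \eqref{anti} holds for $M^\circ$, and that $\cE_n(y)$ differs from $\{M^\circ\le z_n(y)\}$ with vanishing probability.

\medskip\noindent\textbf{Step 2.} We apply Lemma~\ref{key}. Write $M^\circ=\max_{r\le N}L_r$, where $r$ encodes a sign and an admissible pair $(k,j)$, so that $2p\le N\le2np$, and
\[
L_r=\sum_iv_{ir}Y_{ij},\qquad v_{ir}=\pm\sigma_j^{-1}\{t_k(1-t_k)\}^{-\gamma}\sum_\ell b_\ell w_{i+\ell,k}.
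\]
Since $\|w_k\|^2=t_k(1-t_k)$, we have $\|v_r\|\lesssim1$. For $1\le i\le n$, the ratio $w_{ik}^2/\{t_k(1-t_k)\}$ is at most $1/k$ if $i\le k$ and at most $1/(n-k)$ if $i>k$. It is thus at most $1/i+1/(n+1-i)$ for every $k$. The triangle inequality in $\ell^2$ then gives $\Lambda\lesssim\log n$.

Fix $y$ and define
\[
g(x)=e^{-J(x)},\qquad J(x)=\sum_{r\le N}e^{\beta\{x_r-z_n(y)\}},\qquad \beta=2\log N\log p.
\]
Condition \eqref{g} holds because $Je^{-J}\le(J+J^2)e^{-J}\le1$ for $J\ge0$. If $M^\circ\le z_n(y)-1/\log p$, then $g(L)\ge e^{-1/N}$. If $M^\circ\ge z_n(y)+1/\log p$, then $g(L)\le e^{-N^2}$. By Step~1, $\E|g(L)-\ind{\cE_n(y)}|\to0$.

For $A$ as in \eqref{A}, the right side of \eqref{bound} is at most a constant times
\[
n^{-1/2}\log^6n+p^{-1/2}\log^{3/2}(np)\log p.
\]
This tends to zero because $\log(np)=o(p^{1/4})$. Since $G(y)>0$, we conclude that
\begin{equation}\label{cond}
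\E\{e^{\iota Q(A)}\mid\cE_n(y)\}-e^{-\var Q(A)/2}\to0.
\end{equation}

\noindent\textbf{Step 3.} We identify the limit. For large $n$, $\pr\{\,\cdot\mid\cE_n(y)\}$ is at most a constant times $\pr$. Tightness of $Q_n$ and all $o_p(1)$ statements therefore persist after conditioning. By \eqref{cond} and the proof of Theorem~\ref{T1}, $Q_n$ converges weakly to $\omega V$ both unconditionally and given $\cE_n(y)$. Under either measure, \eqref{diag} and Theorem~\ref{T2} give $\hat\omega=\omega+o_p(1)$ and
\begin{equation}\label{S}
S_{n,p}=\max_{0\le k\le n}\{Q_n(t_k)+d_nt_k(1-t_k)\}+o_p(1).
\end{equation}

It suffices to prove (a) along subsequences on which $d_n/\omega\to a\in[-\infty,\infty]$. Put $\zeta_{-\infty}=0$ and $\zeta_\infty=\infty$. Under either measure, $S_{n,p}/\hat\omega$ converges in distribution to $\zeta_a$. For finite $a$ this is the continuous mapping theorem. For $a=\pm\infty$ it follows from the finite case and Lemma~\ref{zeta}, because the maximum in \eqref{S} is nonnegative and nondecreasing in $d_n$. By Lemma~\ref{zeta}, the three quantities
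\[
\pr\{S_{n,p}\le\hat\omega x\mid\cE_n(y)\},\qquad \pr(S_{n,p}\le\hat\omega x),\qquad F_{d_n/\omega}(x)
\]
all tend to $\pr(\zeta_a\le x)$, except possibly when $a=-\infty$ and $x=0$. This proves (a) and the sufficiency in (b).

If $d_n\not\to0$, some subsequence has $a\ne0$. Then $\zeta_a$ and $\zeta_0$ are strictly ordered almost surely, so their distribution functions differ at some $x\ne0$, and \eqref{printed} fails. \qed

\subsection{Accuracy of the long-run variance estimators}

The third-order estimator of \cite{Chan}, with integer bandwidth $\ell=\ell_j$, is
\[
\hat\sigma_j^2=\sum_{|h|<\ell}\frac{K(h/\ell)}n\sum_{i=6\ell+|h|+1}^n\check X_{ij}\check X_{i-|h|,j},\qquad \check X_{ij}=\sum_{r=0}^3\psi_rX_{i-2r\ell,j}.
\]
Here $\sum_r\psi_r=0$, $\sum_r\psi_r^2=1$, and $|K(t)-1|\lesssim|t|^c$ on $[-1,1]$ for some $c\in(0,1]$. The bandwidths may depend on the data. We require only that, with probability tending to one, they all lie in $[n^{a},n^{a'}]$ for fixed $0<a<a'<1/2$. This includes the mean squared error optimal order $n^{1/(1+2\tilde q)}$ for a kernel of order $\tilde q\ge1$.

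\begin{lemma}\label{lrv}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A3}, if $p\lesssim n^{7/4}$, both this estimator and $\tilde\sigma_j$ satisfy Assumption~\ref{A4}.
\end{lemma}

\begin{proof}
Each sample autocovariance in either estimator is $(P_1Z)^\top P_2Z$ divided by a number of order $n$, where $P_1$ and $P_2$ have at most $n$ rows and bounded operator norm. Its matrix thus has Frobenius norm $O(n^{-1/2})$. By Lemma~\ref{mom}(ii), it is within $O_p(n^{-1/2}\log n)$ of its mean, uniformly over the $O(n^2p)$ deterministic triples $(j,h,\ell)$.

For $\tilde\sigma_j$ the mean is $\Sigma_{jj}c_h+O(1/n)$. For the difference-based estimator it is
\[
\{1+O(\ell/n)\}\Sigma_{jj}\sum_{r,r'}\psi_r\psi_{r'}c_{h+2(r-r')\ell}=\{1+O(\ell/n)\}\Sigma_{jj}\{c_h+O(\ell^{-5})\},
\]
because the terms with $r\ne r'$ have lags exceeding $\ell$. Summing over $h$, the error in estimating $\sigma_j^2=\Sigma_{jj}\sum_hc_h$ is at most $\ell\,O_p(n^{-1/2}\log n)+O(\ell^{-c})$, uniformly in $j$ and $\ell$. For $\tilde\sigma_j$, read $\ell=n^{1/4}$ and $c=1$. In both cases the error is $O_p(n^{-\eta})$ for some $\eta>0$. Since $\log p\lesssim\log n$ and $\min_j\sigma_j\gtrsim1$, the lemma follows.
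\end{proof}

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{mom}
Let Assumption~\ref{A1} hold. Let $v,v_r$ be deterministic vectors and $B,B_r$ deterministic matrices.
\begin{itemize}
\item[(i)] $\|v^\top Z\|_{L^4}\lesssim\|v\|$ and $\var(Z^\top BZ)\lesssim\|B\|_F^2$. If $B$ has zero diagonal, then $\|Z^\top BZ\|_{L^4}\lesssim\|B\|_F$.
\item[(ii)] If the $Z_{ij}$ are sub-Gaussian and $N\ge2$, then
\[
\Big\|\max_{r\le N}|v_r^\top Z|\Big\|_{L^3}\lesssim\sqrt{\log N}\max_r\|v_r\|,\qquad
\E\max_{r\le N}|Z^\top B_rZ-\tr B_r|\lesssim\log N\max_r\|B_r\|_F.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By truncation it suffices to consider finitely many entries $\xi_1,\xi_2,\dots$ of $Z$. For martingale differences $\eta_a$, the inequalities of Burkholder and Minkowski give $\|\sum_a\eta_a\|_{L^4}^2\lesssim\sum_a\|\eta_a\|_{L^4}^2$. Apply this first to $\eta_a=v_a\xi_a$ and then to $\eta_a=\xi_a\sum_{a'<a}(B_{aa'}+B_{a'a})\xi_{a'}$. The diagonal part of $Z^\top BZ$ has variance $\var(\xi_1^2)\sum_aB_{aa}^2$. This proves (i).

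Part (ii) follows by a union bound and integration from the Hoeffding and Hanson--Wright inequalities \citep[Theorems~2.6.3 and~6.2.1]{Ver}, which give, for some $c>0$ and all $x>0$,
\[
\pr(|v^\top Z|>x\|v\|)\le2e^{-cx^2},\qquad \pr(|Z^\top BZ-\tr B|>x\|B\|_F)\le2e^{-c\min(x,x^2)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{zeta}
Almost surely, $a\mapsto\zeta_a$ is continuous and strictly increasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. For each real $a$, $F_a$ is continuous.
\end{lemma}

\begin{proof}
Continuity in $a$ and the two limits hold because $V$ is continuous and $V(0)=V(1)=0$. Comparing covariances, we may write $V(t)=(1-t)^2\mathcal B\{t^2/(1-t)^2\}$ for $t<1$, with $\mathcal B$ a standard Brownian motion. The law of the iterated logarithm gives $\limsup_{t\downarrow0}V(t)/t=\infty$. So $\zeta_a>0$ for every $a$, and the maximum is attained in $(0,1)$. Strict monotonicity follows.

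It also follows that $\zeta_a$ equals the maximum over $[1/m,1-1/m]$ for some integer $m\ge3$. Fix $m$ and condition on the increments of $\mathcal B$ after time $(m-1)^{-2}$. The restricted maximum is then a strictly increasing function of the independent normal variable $\mathcal B\{(m-1)^{-2}\}$, so it has no atoms. A countable union over $m$ shows that $\zeta_a$ has none.
\end{proof}

\end{document}
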